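# An extrapolation–correction algorithm with superlinear convergence for a class of nonconvex nonsmooth subanalytic problems with arbitrary Kurdyka–Łojasiewicz exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider level-bounded problems $\min f+g$ on $\mathbb R^n$, where $f$ has a Lipschitz gradient and $g$ is closed and convex. For semi-algebraic data, the known rate of the proximal gradient algorithm with extrapolation is sublinear once the Kurdyka–Łojasiewicz (KL) exponent exceeds $1/2$. We show that this slowdown can be removed using only function values, gradients and proximal steps. Our algorithm adds a vanishing quadratic anchor term to the objective, extrapolates from several earlier points, and corrects each prediction by finite-difference Newton steps. For subanalytic data and almost every anchor, the iterates converge R-superlinearly to a stationary point, without any error bound, strict complementarity or isolatedness assumption. Accuracy $\varepsilon$ then costs $O(\log\log(1/\varepsilon))$ exact proximal steps, or $O(\log(1/\varepsilon))$ steps that satisfy only a fixed relative error criterion. For data in any o-minimal structure, a variant reaches $\varepsilon$-stationarity in $O(\varepsilon^{-1/q})$ iterations for any prescribed $q$. All bounds are asymptotic for a fixed problem and assume exact arithmetic. An iteration uses $n+8$ evaluations and one $n\times n$ matrix factorization.

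**Keywords:** Nonconvex minimization; Proximal gradient algorithm; Multi-step extrapolation; Relative error criterion; Superlinear convergence

## 1 Introduction

This paper is concerned with the composite problem

$$\min_{x\in\mathbb R^n}F(x):=f(x)+g(x),\tag{1}$$

where $g$ is proper, closed and convex, and $f$ is possibly nonconvex with a Lipschitz gradient. We scale $F$ so that the Lipschitz constant is at most $1/2$. A standard method for (1) is the proximal gradient algorithm with extrapolation,

$$y^k=x^k+\beta_k(x^k-x^{k-1}),\qquad x^{k+1}\approx\operatorname{prox}_g\big(y^k-\nabla f(y^k)\big).\tag{2}$$

Jia, Wu and Dong [1] allow the proximal step to be inexact. Given a point $v$ and a reference point $u$, their criterion accepts a pair $(x,d)$ with

$$d\in\partial g(x)+x-v,\qquad |\langle d,x-u\rangle|+\|d\|^2\le\sigma\|x-u\|^2,\tag{3}$$

where $\sigma\in[0,1/2)$ is fixed. In (2), they take $v=y^k-\nabla f(y^k)$ and $u=x^k$. For semi-algebraic data, they show that bounded iterates converge. The rate depends on the KL exponent $\theta$ of an auxiliary function. It is linear if $\theta\le1/2$, while for $\theta>1/2$ it is

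$$\|x^k-x^*\|=O\big(k^{-(1-\theta)/(2\theta-1)}\big).\tag{4}$$

This dichotomy goes back to Attouch and Bolte [2]. One aim of [1] was to obtain linear convergence under a weaker hypothesis than the error bound used in [3]; the two hypotheses are related in [4].

For general $\theta$, the known rates remain polynomial. On definable smooth functions, gradient descent makes the smallest gradient norm $o(1/k)$ [5], and momentum methods are analyzed in [6]. Faster convergence has required extra regularity. Regularized and proximal Newton methods are superlinear under an error bound or a sufficiently strong Hölder version of one [7, 8]. Cubic regularization is superlinear for $\theta<2/3$ [9]. Adaptive gradient steps are nearly linear under fourth-order growth [10]. It is therefore natural to ask whether a method with the same oracle as (2) can converge linearly on every semi-algebraic problem, whatever its exponent.

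We answer this affirmatively for level-bounded problems. With exact proximal steps, the convergence is even superlinear. The table gives the number of calls needed to find $x$ with $\operatorname{dist}(0,\partial F(x))\le\varepsilon$. It holds for almost every value of an anchor parameter $p\in\mathbb R^n$, and $q$ is any prescribed positive integer.

| Data | Exact proximal steps | Steps satisfying only (3) |
|---|---|---|
| Subanalytic (e.g., semi-algebraic) | $O(\log\log(1/\varepsilon))$ | $O(\log(1/\varepsilon))$ |
| Tame in any o-minimal structure | $O(\varepsilon^{-1/q})$ | $O(\varepsilon^{-1/q}\log(1/\varepsilon))$ |

In the first row, the same bounds hold for the distance to the limit point. We know of no earlier linear rate at this level of generality, even for convex $F$.

The algorithm follows the stationary points of $F+\frac\mu2\|\cdot-p\|^2$ as $\mu\downarrow0$. Several of its ingredients are classical:

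- The generic anchor comes from the homotopies of Chow, Mallet-Paret and Yorke [11], and the equation we solve is Robinson's normal map [12].
- Extrapolating in $\mu^{1/q}$ while searching for $q$ is the power-series endgame of Morgan, Sommese and Wampler [13] for analytic systems. This is the closest earlier work.
- Fractional reparametrizations of central paths appear in [14] for degenerate complementarity problems and in [15] for semidefinite programs.

Here, however, the equation is nonsmooth, its smooth pieces are unknown, and its values may be inexact. The key new step is Lemma 3.4. It shows that, for almost every anchor, the equation is smooth within distance of order $\mu$ of the path, and its inverse Jacobian there is of order $1/\mu$. These orders do not depend on the problem, the dimension or the KL exponent. The lemma is a quantitative relative of the genericity theorems in [16], proved with volume estimates in the spirit of [17].

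Our constants depend on the problem and on the run, as they do in (4), and we do not bound the initial phase. Hence there is no conflict with the worst-case lower bounds of [18–20], whose hard instances are tailored to the accuracy or the iteration budget.

Section 2 collects the tools we need. Section 3 states and analyzes the algorithm. Section 4 gives examples, and Section 5 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, $B(z,r)$ for an open ball, and $\operatorname{vol}$ for Lebesgue measure. We set $\partial F=\nabla f+\partial g$ and call $x$ *stationary* if $0\in\partial F(x)$.

**Definition 2.1** Fix an o-minimal structure on the real field. A function is *tame* if the intersection of its graph with every ball is definable. It is *subanalytic* if it is tame in the structure of globally subanalytic sets.

Semi-algebraic functions and real-analytic functions on $\mathbb R^n$ are subanalytic.

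**Assumption 2.2** The function $g$ is proper, closed and convex, $\nabla f$ is $\frac12$-Lipschitz, $F$ is level-bounded, and $f$ and $g$ are tame in the same o-minimal structure.

This assumption is in force throughout. For an anchor $p\in\mathbb R^n$ and $0<\mu\le1/2$, define

$$P=\operatorname{prox}_g,\qquad G(z)=\nabla f(Pz)+z-Pz,\qquad\Psi(z)=F(Pz),$$

$$F_\mu=F+\tfrac\mu2\|\cdot-p\|^2,\qquad N_\mu(z)=G(z)+\mu(Pz-p).$$

Then $G(z)\in\partial F(Pz)$ and $N_\mu(z)\in\partial F_\mu(Pz)$. Since $P$ and $I-P$ are nonexpansive, $G$ and $N_\mu$ are $2$-Lipschitz.

Let $e_g$ be the Moreau envelope of $g$. We have $g(Pz)=e_g(z)-\frac12\|z-Pz\|^2$ and $\nabla e_g=I-P$. Hence $\Psi$ is locally Lipschitz, and

$$\nabla\Psi(z)=DP(z)^{T}G(z)\quad\text{wherever $P$ is differentiable.}\tag{5}$$

For $z$ in a ball, convexity allows the relation $z-x\in\partial g(x)$ to be tested on a bounded part of the graph of $g$. Thus $P$, $G$ and $\Psi$ are definable on every ball.

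We use the following standard facts. See [21] for (O1)–(O4) and [22] for (O5).

- **(O1)** A definable subset of $\mathbb R$ is a finite union of points and intervals. Their number is uniformly bounded in a definable family.
- **(O2)** For each $r$, a definable map on a subset of $\mathbb R^n$ is $C^r$ outside a closed definable set of dimension less than $n$. A definable function on $(0,a)$ is monotone and $C^r$ near $0$. A definable subset of $(0,a)\times\mathbb R^n$ with finite fibers is, over some smaller interval $(0,a')$, a finite union of graphs of continuous definable maps.
- **(O3)** Closures and definable images do not increase dimension. The boundary of a definable subset of $\mathbb R^n$ has dimension less than $n$. A definable set is null exactly when its dimension is less than $n$.
- **(O4)** A definable family of nonempty sets has a definable selection.
- **(O5)** If $\zeta:(0,a)\to\mathbb R^n$ is bounded and globally subanalytic, then $t\mapsto\zeta(t^q)$ extends analytically to $0$ for some integer $q\ge1$.

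**Lemma 2.3** *Let $\zeta:(0,a)\to\mathbb R^n$ be bounded and definable. As $t\downarrow0$, the length of $\zeta$ over $(0,t]$ tends to $0$, and $t^l\zeta^{(l)}(t)\to0$ for every $l\ge1$.*

*Proof* The coordinates of $\zeta$ are bounded and monotone near $0$, which gives the first claim. Let $D=t\,d/dt$. If $u$ is a bounded definable function, then $Du$ has a limit in $[-\infty,\infty]$ by (O2). A nonzero limit would make $u$ unbounded, so $Du\to0$. By induction, $D^l\zeta\to0$ for all $l\ge1$. Finally, $t^l\zeta^{(l)}=D(D-1)\cdots(D-l+1)\zeta$. ∎

**Lemma 2.4** *Let $B\subset\mathbb R^n$ be a ball.*

*(i) For a definable family $\varphi_s:U_s\to[-1,1]$ with $U_s\subset\mathbb R^n$, there is $C$ such that, for all $s$ and $\lambda>0$,*
$$\operatorname{vol}\{p\in B\cap\operatorname{int}U_s:\ \nabla\varphi_s(p)\text{ exists and }\|\nabla\varphi_s(p)\|\ge\lambda\}\le C/\lambda.$$

*(ii) For a definable family of sets $A_s\subset\mathbb R^n$ of dimension less than $n$, there is $C$ such that, for all $s$ and $\delta>0$,*
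$$\operatorname{vol}\{p\in B:\operatorname{dist}(p,A_s)\le\delta\}\le C\delta.$$

*Proof* (i) The set is covered by the $2n$ sets on which $\pm\partial_i\varphi_s\ge\lambda/\sqrt n$. By (O1), each of these meets a line parallel to $e_i$ in a uniformly bounded number of points and intervals. Each interval has length at most $2\sqrt n/\lambda$, because $|\varphi_s|\le1$. Fubini's theorem gives the bound.

(ii) The closure of $A_s$ is null. On the open set $\{0<\operatorname{dist}(\cdot,A_s)<2\delta\}$, the function $\operatorname{dist}(\cdot,A_s)/(2\delta)$ has a gradient of norm $1/(2\delta)$ almost everywhere. Apply (i) with parameter $(s,\delta)$. ∎

The KL inequality is needed only to estimate function values.

**Lemma 2.5** ([23]) *Let $h$ be lower semicontinuous and definable, and let $U$ be a ball. There are $\rho>0$ and a continuous increasing definable function $\psi$ on $[0,\rho)$, of class $C^1$ on $(0,\rho)$, such that*
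$$\psi'(|h(x)|)\,\|\xi\|\ge1$$
*whenever $x\in U$, $0<|h(x)|<\rho$, and $\xi$ is a Fréchet subgradient of $h$ at $x$.*

## 3 Algorithm and convergence analysis

### 3.1 An inexact algorithm with multi-step extrapolation

A *$\delta$-evaluation at $v$* is a pair $(x,d)$ with $d\in\partial g(x)+x-v$ and $\|d\|\le\delta$. The point $\tilde v:=v+d$ satisfies $P\tilde v=x$. So a $\delta$-evaluation, together with $\nabla f(x)$ and $F(x)$, gives $G$, $N_\mu$ and $\Psi$ exactly at a known point within $\delta$ of $v$. An exact proximal step is a $0$-evaluation. Criterion (3) also produces such evaluations.

**Lemma 3.1** *Fix $v$ and $u^0\in\operatorname{dom}g$. For $l\ge1$, let $(u^l,d^l)$ satisfy (3) with reference point $u^{l-1}$. Put $h=g+\frac12\|\cdot-v\|^2$. Then*
$$\|d^l\|^2\le3^{1-l}\big(h(u^0)-\min h\big).$$
*In particular, for fixed $u^0$ and $v$ in a bounded set, a $\delta$-evaluation with $\delta\le1/2$ costs $O(\log(1/\delta))$ steps.*

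*Proof* Let $\Delta_l=h(u^l)-\min h$. The function $h$ is $1$-strongly convex, and $d^l\in\partial h(u^l)$. Therefore $\Delta_l\le\frac12\|d^l\|^2$, and by (3),
$$\Delta_{l-1}-\Delta_l\ge\langle d^l,u^{l-1}-u^l\rangle+\tfrac12\|u^{l-1}-u^l\|^2\ge\|d^l\|^2.$$
It follows that $\Delta_l\le\Delta_{l-1}/3$ and $\|d^l\|^2\le\Delta_{l-1}$. ∎

The corrector is a chord method with a finite-difference Jacobian.

---

**Procedure** $\operatorname{Correct}(y,\mu)$

Use $\mu^{11}$-evaluations, and write $\tilde N(v)=N_\mu(\tilde v)$.

1. Form the matrix $J$ with columns $\mu^{-3}\big(\tilde N(y+\mu^3e_i)-\tilde N(y)\big)$, $i=1,\dots,n$.
2. Set $w^0=y$ and $w^{r+1}=w^r-J^{-1}\tilde N(w^r)$ for $r=0,\dots,6$.
3. Return $\tilde w^7$.

The procedure *fails* if $J$ is singular or if $\|w^r-y\|>1$ for some $r$.

---

It uses $n+8$ evaluations. The main algorithm has two variants. Variant (S) aims at a superlinear rate, and variant (P) at a polynomial rate of prescribed degree.

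---

**Algorithm 1** Inexact proximal algorithm with multi-step extrapolation

Choose $x^0\in\operatorname{dom}g$, $p\in\mathbb R^n$ and an integer $j_0\ge1$. Set $u^{j_0-1}=x^0$. In (P), fix an integer $q\ge1$. In (S), stage $j$ uses $q=q_j$, where every positive integer occurs infinitely often in $\{q_j\}$.

For stages $j=j_0,j_0+1,\dots$, set $m=6q$, $t_0=2^{-j/q}$, $\mu_k=t_k^q$, and

$$\text{(P)}\quad t_{k+1}=\frac{t_k}{1+t_k},\ \ \omega_k=1;\qquad\qquad\text{(S)}\quad t_{k+1}=t_k^{1+1/m},\ \ \omega_k=\sqrt{t_k}.$$

**Step 1.** Apply (2)–(3) to $F_{\mu_0}$, with the quadratic term included in the smooth part. Start from $u^{j-1}$ with zero momentum, and use $\beta_k\in[0,\bar\beta]$, where $\bar\beta^2<\frac12-\sigma$. Stop when the point $\bar z=v+d$ of the current step satisfies $\|N_{\mu_0}(\bar z)\|\le\mu_0^5$. Set $u^j=P\bar z$.

**Step 2.** Set $z^0=\operatorname{Correct}(\bar z,\mu_0)$. For $k=0,\dots,m-2$, divide $[\mu_{k+1},\mu_k]$ into equal pieces of length at most $\mu_{k+1}^4$. Starting from $z^k$, apply Correct at each successive division point, each time to the previous output. Let $z^{k+1}$ be the output at $\mu_{k+1}$.

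**Step 3.** For $k=m-1,m,\dots$, with $I_k=\{k-m+1,\dots,k\}$, compute

$$y^k=\sum_{i\in I_k}\ell_{k,i}z^i,\qquad\ell_{k,i}=\prod_{l\in I_k\setminus\{i\}}\frac{t_{k+1}-t_l}{t_i-t_l},\qquad z^{k+1}=\operatorname{Correct}(y^k,\mu_{k+1}).\tag{6}$$

**Restart.** Go to stage $j+1$ if Correct fails, or if some $z^k$ violates one of the tests

$$\|N_{\mu_k}(z^k)\|\le\mu_k^5,\qquad\Psi(z^k)\le F_{\mu_0}(u^j)+\mu_0,\qquad\sum_{i<k}\frac{\|z^{i+1}-z^i\|}{\omega_i}\le1.\tag{7}$$

---

The iterates of a stage are $x^k=Pz^k$, $k\ge1$. The algorithm uses neither the KL exponent nor any description of the pieces of $f$ and $g$. We have not tried to optimize the numerical exponents.

### 3.2 Convergence analysis

We first check that Step 1 is well defined.

**Lemma 3.2** *Step 1 terminates, and $F_{2^{-j}}(u^j)\le F_{2^{-j_0}}(x^0)$. There is an integer $R$, depending only on $f$, $g$, $x^0$ and an upper bound for $\|p\|$, such that $\|\bar z\|<R-1$ in every stage.*

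*Proof* This is essentially the descent argument of [1]. Write $\mu=\mu_0$ and $\phi=f+\frac\mu2\|\cdot-p\|^2$, so that $\nabla\phi$ is $1$-Lipschitz. Let $a^-,a,a^+$ be consecutive iterates of (2), and let $y$ be the extrapolated point. Add the subgradient inequality for $g$ at $a^+$, the upper quadratic bound for $\phi(a^+)$ about $y$, and the lower quadratic bound for $\phi(a)$ about $y$. This gives
$$F_\mu(a^+)-F_\mu(a)\le\langle d,a^+-a\rangle-\tfrac12\|a^+-a\|^2+\|y-a\|^2.$$
By (3),
$$F_\mu(a^+)+(\tfrac12-\sigma)\|a^+-a\|^2\le F_\mu(a)+\bar\beta^2\|a-a^-\|^2.$$
Since $F_\mu$ is bounded below, the steps tend to $0$, and $F_\mu$ never exceeds its initial value. For $z=y-\nabla\phi(y)+d$, we have $Pz=a^+$ and
$$\|N_\mu(z)\|\le2\|a^+-y\|+\|d\|\to0.$$
So Step 1 terminates.

The bound on $F_{2^{-j}}(u^j)$ follows by induction on $j$, because $F_\mu$ increases with $\mu$. Hence all $u^j$ lie in one level set of $F$. Finally,
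$$\bar z=u^j-\nabla f(u^j)-\mu(u^j-p)+N_\mu(\bar z),$$
which is bounded. ∎

**Definition 3.3** An anchor $p$ is *$R$-regular* if there are $c\in(0,1]$ and $\bar\mu\in(0,\frac12]$ with the following property. Whenever $0<\mu<\bar\mu$, $\|z\|\le R$ and $\|N_\mu(z)\|\le c\mu$, the maps $P$ and $G$ are $C^2$ on $B(z,c\mu)$, the matrix $DN_\mu(z)$ is invertible, and

$$\sup_{B(z,c\mu)}\|D^2N_\mu\|\le\frac1{c\mu},\qquad\|DN_\mu(z)^{-1}\|\le\frac1{c\mu}.\tag{8}$$

**Lemma 3.4** *For every $R\ge1$, the anchors that are not $R$-regular form a definable set of dimension less than $n$. In particular, this set is null and nowhere dense.*

*Proof* The set is given by a first-order formula involving $P$ and $G$ on the closure of $U=B(0,R+1)$, so it is definable. By (O3), it suffices to show that its intersection with any ball $B$ is null.

Put $H=(P,G)$ and $\Phi_\mu=P+G/\mu$. Neither map depends on $p$. The map $\Phi_\mu$ is $(3/\mu)$-Lipschitz, and
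$$N_\mu(z)=\mu\big(\Phi_\mu(z)-p\big).$$
Below, $c\in(0,1]$ and $\mu\in(0,\frac12]$, and $C$ denotes constants independent of both.

*Points with large second derivatives.* By (O2), there is a compact definable set $\Sigma\subset\overline U$ of dimension less than $n$ such that $H$ is $C^2$ on $U\setminus\Sigma$. We include the boundary of $U$ in $\Sigma$. For $\lambda>0$, consider the finitely many open sets
$$\{z\in U\setminus\Sigma:\ \pm\partial_i\partial_kH_l(z)>\lambda\}.$$
Since $|\partial_kH_l|\le2$, such a set contains no segment of length $4/\lambda$ parallel to $e_i$. Each of its points therefore lies within $4/\lambda$ of its boundary.

Let $\Sigma_\lambda$ be the union of $\Sigma$ and all these boundaries. The sets $\Sigma_\lambda$ form a definable family of compact sets of dimension less than $n$. Moreover, for $\|z\|\le R$,

$$\operatorname{dist}(z,\Sigma_\lambda)>5/\lambda\ \Longrightarrow\ H\text{ is }C^2\text{ on }B(z,1/\lambda),\text{ with all second partials at most }\lambda\text{ in modulus.}\tag{9}$$

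*Nearly critical values.* Write $s_{\min}$ for the least singular value, and let
$$S_{c,\mu}=\{\Phi_\mu(z):\ \|z\|\le R,\ z\notin\Sigma,\ s_{\min}(D\Phi_\mu(z))<c\}.$$
By (O4), we can choose such a point $z=\chi_{c,\mu}(p')$ for each $p'\in S_{c,\mu}$, definably in $(c,\mu,p')$. Almost every point of $S_{c,\mu}$ is an interior point at which $\chi_{c,\mu}$ is differentiable.

At such a point, $D\Phi_\mu\,D\chi_{c,\mu}=I$, so $\|D\chi_{c,\mu}\|>1/c$. Some coordinate of $\chi_{c,\mu}/R$ then has a gradient of norm greater than $1/(\sqrt nRc)$. Lemma 2.4(i) gives $\operatorname{vol}(B\cap S_{c,\mu})\le Cc$.

*The exceptional anchors.* Put $\lambda=1/(c\mu)$. Let $E_{c,\mu}$ be the union of $S_{c,\mu}$, the closed $c$-neighborhood of its boundary, and the closed $16c$-neighborhood of $\Phi_\mu(\Sigma_\lambda)$. By (O3) and Lemma 2.4(ii),

$$\operatorname{vol}(B\cap E_{c,\mu})\le Cc.\tag{10}$$

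Suppose that $p\notin E_{c,\mu}$, $\|z\|\le R$ and $\|N_\mu(z)\|\le c\mu$. Then $\|\Phi_\mu(z)-p\|\le c$, and hence
$$\Phi_\mu(z)\notin S_{c,\mu},\qquad\operatorname{dist}\big(\Phi_\mu(z),\Phi_\mu(\Sigma_\lambda)\big)>15c.$$
The second relation and the Lipschitz bound give $\operatorname{dist}(z,\Sigma_\lambda)>5c\mu$, so (9) applies. The first relation gives $s_{\min}(DN_\mu(z))\ge c\mu$. Consequently, if $p\notin E_{c,\mu}$ for all small $\mu$, then $p$ is $R$-regular with constant $c/(2n^{3/2})$.

Now let $p$ be an anchor that is not $R$-regular. For each $c$, the definable set $\{\mu:p\in E_{c,\mu}\}$ accumulates at $0$. By (O1), it contains an interval $(0,a)$. Thus $p\in\liminf_{l\to\infty}E_{c,1/l}$. By (10) and Fatou's lemma, the set of such $p\in B$ has volume at most $Cc$. Letting $c\downarrow0$ completes the proof. ∎

The next lemma shows that the corrector works in a neighborhood whose radius is a fixed power of $\mu$.

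**Lemma 3.5** *Let $p$ be $R$-regular. The following hold for all sufficiently small $\mu$.*

*(i) If $\|z\|\le R$ and $\|N_\mu(z)\|\le\mu^5$, then $N_\mu$ has a zero within distance $\mu^3$ of $z$.*

*(ii) If $N_\mu(\zeta)=0$, $\|\zeta\|\le R$ and $\|y-\zeta\|\le\mu^3$, then $\operatorname{Correct}(y,\mu)$ does not fail and returns a point within $\mu^9$ of $\zeta$, for any admissible evaluation errors.*

*Proof* (i) Consider the map $w\mapsto w-DN_\mu(z)^{-1}N_\mu(w)$ on the closed ball of radius $\mu^3$ about $z$. By (8), its Lipschitz constant there is at most $\mu/c^2\le1/2$. It moves the center by at most $\mu^4/c\le\mu^3/2$. It therefore has a fixed point in the ball.

(ii) Let $A=DN_\mu(\zeta)$. For $w,w'$ within $2\mu^3$ of $\zeta$, (8) gives
$$\|N_\mu(w)-N_\mu(w')-A(w-w')\|\le(2\mu^2/c)\|w-w'\|.$$
Also $\|\tilde N(v)-N_\mu(v)\|\le2\mu^{11}$. Each column of $J-A$ thus has norm at most $2\mu^2/c+4\mu^8$. Hence $\|J-A\|=O(\mu^2)$, and $J$ is invertible with $\|J^{-1}\|\le2/(c\mu)$.

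If $\|w^r-\zeta\|\le\mu^3$, then
$$\|w^{r+1}-\zeta\|\le\|J^{-1}\|\,\|J(w^r-\zeta)-\tilde N(w^r)\|\le C\mu\|w^r-\zeta\|+C\mu^{10},$$
with $C$ independent of $\mu$. By induction, every $w^r$ stays within $\mu^3$ of $\zeta$, and $\|w^7-\zeta\|=O(\mu^{10})$. The last evaluation adds at most $\mu^{11}$. ∎

We now show that the extrapolation (6) lands in that neighborhood.

**Lemma 3.6** *Fix $q$, and let $\zeta:(0,a)\to\mathbb R^n$ be bounded and definable. In variant (S), assume also that $Z(t):=\zeta(t^q)$ extends analytically to $0$. If $t_0$ is sufficiently small, then for every $k\ge m-1$,*
$$\|z^i-\zeta(\mu_i)\|\le\mu_i^9\ \text{ for all }i\in I_k\quad\Longrightarrow\quad\|y^k-\zeta(\mu_{k+1})\|\le\mu_{k+1}^3.$$

*Proof* Put $Z(t)=\zeta(t^q)$, $\tau=t_{k+1}$ and $\mu=\tau^q$. The Lagrange remainder formula, applied to each coordinate, gives

$$\|y^k-Z(\tau)\|\le\sum_{i\in I_k}|\ell_{k,i}|\,\mu_i^9+\sqrt n\max_{[\tau,\,t_{k-m+1}]}\|Z^{(m)}\|\prod_{i\in I_k}(t_i-\tau).\tag{11}$$

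*Variant (P).* Here $1/t_i=1/t_0+i$. If $t_0\le1/m$, all the nodes lie in $[\tau,2\tau]$, and consecutive gaps lie in $[\tau^2,4\tau^2]$. Therefore $|\ell_{k,i}|\le(4m)^{m-1}$, $\mu_i\le2^q\mu$, and the product in (11) is at most $(4m\tau^2)^m$. By Lemma 2.3, the maximum in (11) is at most $\tau^{-m}$ when $t_0$ is small. The right side is thus $O(\mu^9+\tau^m)=O(\mu^6)$.

*Variant (S).* Put $\vartheta=1+1/m$. Since $m\ge6$, we have $5/2\le\vartheta^m<e$. If $t_0\le2^{-m}$, then $t_{i+1}\le t_i/2$. It follows that $|t_i-t_l|\ge t_l/2$ for $i\ne l$, and so $|\ell_{k,i}|\le2^{m-1}$.

For $i\in I_k$, we have $\mu_i\le\mu^{1/e}$. Hence the sum in (11) is $O(\mu^{9/e})$, and $9/e>3.3$. The derivative $Z^{(m)}$ is bounded near $0$. The product is at most $\tau^s$, where
$$s=\sum_{i=1}^m\vartheta^{-i}=m(1-\vartheta^{-m})\ge\tfrac35m=3.6\,q.$$
The right side is thus $O(\mu^{3.3})$.

In both variants, the implied constants are independent of $k$ and $t_0$, and $\mu\le t_0^q$. The claim follows. ∎

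We can now prove the main results.

**Theorem 3.7** (Convergence) *Suppose that Assumption 2.2 holds. In variant (S), suppose also that $f$ and $g$ are subanalytic. Let $p$ be $R$-regular, with $R$ as in Lemma 3.2; this holds for almost every $p$.*

*Then, for any admissible extrapolation parameters and evaluation errors, Algorithm 1 restarts only finitely often. In its last stage, $\sum_k\|x^{k+1}-x^k\|<\infty$, and $\{x^k\}$ converges to a stationary point $x^*$ of (1) with*
$$F(x^*)\le F(x^0)+2^{-j_0}\big(1+\tfrac12\|x^0-p\|^2\big).$$

*Proof* By Lemma 3.4, almost every $p$ is $R$-regular for all integers $R$.

For small $\mu$, the zeros of $N_\mu$ in $B(0,R)$ are isolated by (8). They form a definable set, so they are finite in number. By (O2), there is $a>0$ such that, for $\mu\in(0,a)$, these zeros are given by finitely many continuous definable *branches* $\zeta:(0,a)\to B(0,R)$. In (P), let $q$ be the given integer. In (S), use (O5) to choose $q$ such that $\zeta(t^q)$ is analytic at $0$ for every branch.

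We claim that a stage with this $q$ never ends if its index $j$ is large enough. Since this $q$ is used for arbitrarily large $j$, the claim implies that there are only finitely many restarts. There are finitely many branches, so all the thresholds below can be chosen uniformly over them.

*The stage follows one branch.* By Lemmas 3.2 and 3.5(i), there is a branch $\zeta$ with $\|\bar z-\zeta(\mu_0)\|\le\mu_0^3$. We show that Correct never fails and that

$$\|z^k-\zeta(\mu_k)\|\le\mu_k^9\quad\text{for all }k\ge0.\tag{12}$$

For $k=0$, this is Lemma 3.5(ii). In Step 2, let $\nu'<\nu$ be consecutive division points, so that $\nu-\nu'\le(\nu')^4$. Suppose that the current point $z$ is within $\nu^9$ of $\zeta(\nu)$. Lemma 2.3 gives $\|\zeta'(\mu)\|\le1/(2\mu)$ for small $\mu$. Hence
$$\|z-\zeta(\nu')\|\le(2\nu')^9+\tfrac12(\nu')^3\le(\nu')^3.$$
By Lemma 3.5(ii), the next point is within $(\nu')^9$ of $\zeta(\nu')$. This proves (12) for $k\le m-1$. For larger $k$, (12) follows by induction from Lemmas 3.6 and 3.5(ii).

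*The tests hold.* By (12), $\|N_{\mu_k}(z^k)\|\le2\mu_k^9\le\mu_k^5$. This is the first test in (7).

For the second test, let $V(\mu)=F_\mu(P\zeta(\mu))$. By regularity, $P$ is differentiable along the branch. So (5) gives
$$V'(\mu)=\big\langle N_\mu(\zeta),DP(\zeta)\zeta'\big\rangle+\tfrac12\|P\zeta-p\|^2=\tfrac12\|P\zeta-p\|^2\ge0.$$
Since $\Psi$ and $P$ are Lipschitz on bounded sets,
$$\Psi(z^k)\le V(\mu_k)+O(\mu_k^9)\le V(\mu_0)+O(\mu_0^9)\le F_{\mu_0}(u^j)+O(\mu_0^3).$$
This gives the second test for large $j$.

Consider the third test. In (P), its sum is at most the length of $\zeta$ over $(0,\mu_0]$ plus $2\sum_k(1/t_0+k)^{-9}$. Both terms tend to $0$ as $j\to\infty$. In (S), analyticity and (12) give $\|z^{k+1}-z^k\|=O(t_k)$. As $t_{k+1}\le t_k/2$, the sum is $O(\sqrt{t_0})$. This proves the claim.

*The last stage converges.* The last stage may come earlier than the one just considered, and it may use another $q$. In any case, it satisfies (7) for all $k$. Since $\omega_i\le1$, the third test shows that $\{z^k\}$ has finite length and converges to some $z^*$. The same holds for $x^k=Pz^k$, with limit $x^*=Pz^*$. The first test gives

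$$\operatorname{dist}(0,\partial F(x^k))\le\|G(z^k)\|\le\mu_k^5+\mu_k\|x^k-p\|=O(\mu_k).\tag{13}$$

Thus $G(z^*)=0$, and $x^*$ is stationary. The bound on $F(x^*)=\Psi(z^*)$ follows from the second test and Lemma 3.2. ∎

**Theorem 3.8** (Convergence rate) *Under the hypotheses of Theorem 3.7, the iterates of the last stage satisfy the following.*

*(i) In variant (S), for subanalytic data, there are $C>0$, $\rho\in(0,1)$ and $\vartheta>1$ such that*
$$\|x^k-x^*\|+|F(x^k)-F(x^*)|+\operatorname{dist}(0,\partial F(x^k))\le C\rho^{\vartheta^k}.$$
*Making this sum at most $\varepsilon$ takes $O(\log\log(1/\varepsilon))$ exact proximal steps in total, or $O(\log(1/\varepsilon))$ steps satisfying (3).*

*(ii) In variant (P), for data tame in any o-minimal structure,*
$$\operatorname{dist}(0,\partial F(x^k))=O(k^{-q}),\qquad|F(x^k)-F(x^*)|=o(k^{-q}).$$
*Making both quantities at most $\varepsilon$ takes $O(\varepsilon^{-1/q})$ exact proximal steps in total, or $O(\varepsilon^{-1/q}\log(1/\varepsilon))$ steps satisfying (3).*

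*The same counts bound the numbers of gradients and function values. The constants depend on the problem and on the run.*

*Proof* Let $s_k=|F(x^k)-F(x^*)|$, which tends to $0$ because $\Psi$ is continuous. Let $h$ equal $F-F(x^*)$ on the set $\{\|x-x^*\|\le1,\ F(x)\le F(x^*)+1\}$ and $+\infty$ elsewhere. This function is lower semicontinuous and definable. For large $k$, $G(z^k)$ is a Fréchet subgradient of $h$ at $x^k$.

If $s_k>0$, Lemma 2.5 gives $s_k\le s_k\psi'(s_k)\|G(z^k)\|$. Lemma 2.3 gives $s\psi'(s)\to0$ as $s\downarrow0$. By (13), it follows that $s_k=o(\mu_k)$.

In (P), $\mu_k\le k^{-q}$, which proves the rates in (ii). In (S), $t_k=t_0^{\vartheta^k}$ with $\vartheta=1+1/m$, and the third test in (7) gives
$$\|x^k-x^*\|\le\sum_{i\ge k}\|z^{i+1}-z^i\|\le\sqrt{t_k}.$$
This proves the rate in (i) with $\rho=\sqrt{t_0}$.

Only finitely many calls precede Step 3 of the last stage, and each later iteration uses $n+8$ evaluations. This gives the counts for exact steps.

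For inexact steps, note that the weights $\ell_{k,i}$ are bounded, by the estimates in Lemma 3.6 for large $k$. So $\{y^k\}$ is bounded, and all evaluation points stay in a bounded set. By Lemma 3.1 with $u^0=x^0$, iteration $k$ costs $O(n\log(1/\mu_{k+1}))$ steps. This is $O(n\log k)$ in (P) and $O(n\vartheta^k)$ in (S). Summing over $k$ gives the remaining counts. ∎

The generic anchor and the choice of variant can both be removed, at the price of a problem-dependent constant factor.

**Corollary 3.9** *There is one deterministic algorithm, using only values of $F$, gradients of $f$ and exact proximal steps, with the following property. For every problem satisfying Assumption 2.2 and every $x^0\in\operatorname{dom}g$, it finds $x$ with $\operatorname{dist}(0,\partial F(x))\le\varepsilon$ in $\varepsilon^{-o(1)}$ calls as $\varepsilon\downarrow0$. If $f$ and $g$ are subanalytic, it needs $O(\log\log(1/\varepsilon))$ calls.*

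*Proof* Enumerate the copies of Algorithm 1 whose anchor is a rational point of the unit ball, in variant (S) and in variant (P) for each $q$. Interleave them so that copy $i$ receives a fraction $2^{-i}$ of the calls. Report the evaluated point $Pz$ with the smallest $\|G(z)\|$.

One integer $R$ in Lemma 3.2 serves for all these anchors. By Lemma 3.4, at least one of them is $R$-regular. Apply Theorem 3.8 and (13) to the copies with that anchor. ∎

## 4 Examples

The following examples are analytical. We report no numerical experiments.

**Example 4.1** (An exponent close to one) Let $n=1$, $g=0$ and $f(x)=\kappa x^{2r}/(1+x^{2r-2})$. Here $r\ge2$ is an integer, and $\kappa>0$ is small enough for Assumption 2.2 to hold. The KL exponent at $0$ is $1-1/(2r)$. Scheme (2) with exact steps, $\beta_k=0$ and $x^0\ne0$ gives $|x^k|\asymp k^{-1/(2r-2)}$, so (4) is attained.

Write $f'(x)=x^{2r-1}w(x)$, where $w$ is analytic and $w(0)>0$. With $\mu=t^{2r-1}$ and $x=tu$, the equation $N_\mu(x)=0$ becomes
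$$u^{2r-1}w(tu)=p-tu.$$
For $p\ne0$, the implicit function theorem gives a solution $u(t)$ that is analytic at $0$. Thus $q=2r-1$ is a suitable value in (S). The degeneracy determines how many earlier points are used, and the convergence is superlinear for every $r$.

**Example 4.2** (Analytic losses with convex regularizers) Let $f$ be real-analytic and bounded below, with a Lipschitz gradient. Let $g$ be a positive multiple of the $\ell_1$ norm, a group norm or the nuclear norm, or the indicator of a nonempty compact convex semi-algebraic set. After scaling, Theorem 3.8(i) applies. The stationary points need not be isolated, and $f$ need not be convex.

**Example 4.3** (Degenerate semidefinite programs) Consider a primal–dual pair of semidefinite programs with data $(\mathcal A,b,C)$. Assume that the optimal triples $(X,y,S)$ with zero duality gap form a nonempty bounded set. Put
$$f(X,y,S)=\|\mathcal AX-b\|^2+\|\mathcal A^*y+S-C\|^2+\big(\langle C,X\rangle-\langle b,y\rangle\big)^2,$$
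and let $g$ be the indicator of $\{X\succeq0,\ S\succeq0\}$. Then $F$ is convex, semi-algebraic and level-bounded, and its stationary points are exactly those triples. For almost every anchor, variant (S) converges R-superlinearly to one of them. Neither strict complementarity nor nondegeneracy is required.

## 5 Conclusions

For level-bounded subanalytic problems of the form (1), the KL exponent does not limit the asymptotic rate that can be obtained from values, gradients and proximal steps. For almost every anchor, multi-step extrapolation with a finite-difference correction converges R-superlinearly with exact proximal steps, and linearly in the number of steps satisfying the relative error criterion of [1]. In any o-minimal structure, every polynomial rate is attainable for the stationarity residual and the objective value.

These results concern Algorithm 1, not scheme (2) alone. The limit is stationary but need not be a local minimizer when $F$ is nonconvex. The initial phase may be very long, and the evaluations must be accurate to a fixed power of $\mu$. It remains open whether similar rates hold uniformly over problems of bounded degree with an efficient algorithm, and whether the $n\times n$ linear algebra can be avoided.
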